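\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\orth}{orth}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\unf}[1]{^{\langle #1\rangle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
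\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Near-Optimal $\sH_2$ Model Reduction for Bilinear Quadratic Output Systems from Three Sweeps of Sylvester Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much large-scale linear algebra is needed to come close to the global optimum in $\sH_2$ model reduction of stable bilinear systems with quadratic outputs. A randomized algorithm solves $3K$ standard Sylvester equations and returns a surrogate system whose order is bounded independently of the state dimension. With high probability, every best order-$r$ approximation of the surrogate is within a factor $1+\varepsilon$ of the global optimum for the original system, up to an additive error caused by truncating the Volterra series at index $K$ and expanding it in a rational basis. For sectorial state matrices and contractive bilinear terms, an additive tolerance $\omega$ is reached with $O(\log(1/\omega))$ Sylvester equations and $O(r\varepsilon^{-2}\log^5(1/\omega))$ linear solves. We also prove lower bounds for methods that access the bilinear terms through matrix-vector products, in the range $\log_2(1/\omega)\le r\le\omega^{-1/3}$. Every such method needs $\Omega(r)$ products, every deterministic one needs $\Omega(\omega^{-1/3})$ products, and every one that uses at most $1/\omega$ products needs $\Omega(\log(1/\omega))$ sequential rounds. Reducing the surrogate to order exactly $r$ remains a nonconvex problem, but it involves no large matrix.
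\end{abstract}

\section{Introduction}\label{sec:1}

A bilinear quadratic output (BQO) system of order $n$ with $m$ inputs and $p$ outputs has the form
\begin{subequations}\label{eq:BQO}
\begin{align}
\dot x(t)&=Ax(t)+\sum_{l=1}^m N_lx(t)u_l(t)+Bu(t),\qquad x(0)=0,\\
y_j(t)&=(Cx(t))_j+x(t)^TM_jx(t),\qquad j=1,\dots,p,
\end{align}
\end{subequations}
with $A,N_l,M_j\in\R^{n\times n}$, $M_j=M_j^T$, $B=[b_1\,\dots\,b_m]\in\R^{n\times m}$, and $C\in\R^{p\times n}$. We abbreviate it as $\sS=(A,B,C,\mathcal N,\mathcal M)$, where
\[
\mathcal N:=[N_1\,\dots\,N_m],\qquad \mathcal N_T:=[N_1^T\,\dots\,N_m^T],\qquad \mathcal M:=[M_1\,\dots\,M_p].
\]
Throughout, $A$ is stable, i.e., its eigenvalues have negative real parts. The class contains the bilinear systems ($\mathcal M=0$) and the linear systems with quadratic outputs ($\mathcal N=0$).

In $\sH_2$ optimal model reduction, one looks for a system $\hS$ of the form \eqref{eq:BQO} and of order $r\ll n$ that minimizes $\norm{\sS-\hS}_{\sH_2}$. For large $n$, only a modest number of shifted linear solves with $A$ and of products with the other matrices is affordable.

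The established methods are fixed-point iterations for the first-order optimality conditions; see \cite{GAB08} for linear systems, \cite{ZL02,BB12,FG15} for bilinear systems, \cite{RPGG24} for linear systems with quadratic outputs, and \cite{FGP26a} for BQO systems. In the bilinear and BQO cases, every step requires two generalized Sylvester equations. To lower this cost, Flagg and Gugercin \cite{FG15} and, for BQO systems, Fa{\ss}bender, Gugercin, and Peters \cite{FGP26b} truncate the Volterra series at an index $K$. One step of the algorithm \texttt{T-BQO-TSIA} of \cite{FGP26b} consists of a forward and an adjoint sweep of $K$ standard Sylvester equations each. These works bound neither the number of steps nor the loss relative to the global optimum, and \cite{FGP26b} reports convergence problems that depend on the initial guess. Balanced truncation \cite{Red21,FGP25} needs no initial guess, but it requires Gramians of size $n\times n$ or approximations of them.

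We therefore ask how many standard Sylvester equations, and how wide ones, are needed to come close to the \emph{global} optimum. The answer is that three sweeps suffice if the first two are run with random coefficients and with oversampling. The sweeps produce a surrogate $\tS$ such that the squared errors $\norm{\sS-\hS}_{\sH_2}^2$ and $\norm{\tS-\hS}_{\sH_2}^2$ nearly agree, up to an additive constant, for all models $\hS$ of order $r$ at once. Iterations, restarts, and constrained searches can then be carried out on $\tS$ alone.

Our contributions are the following.
\begin{itemize}
\item From $3K$ standard Sylvester equations we compute a surrogate whose order does not depend on $n$. With high probability, its best order-$r$ approximations are $(1+\varepsilon)$-optimal for $\sS$, up to twice an explicit discretization error. This holds for the full and for the truncated $\sH_2$ problem (Theorem~\ref{thm:main}).
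\item If $A$ is sectorial and the bilinear terms are contractive, an additive tolerance $\omega$ costs $O(\log(1/\omega))$ Sylvester equations and $O(r\varepsilon^{-2}\log^5(1/\omega))$ linear solves, independently of $n$ and $\norm{A}$ (Corollary~\ref{cor:sector}).
\item For methods based on matrix-vector products and for $\log_2(1/\omega)\le r\le\omega^{-1/3}$, the linear dependence on $r$ is necessary. So is the number of sequential steps, unless more than $1/\omega$ products are used. Deterministic methods need a number of products exponential in $\log(1/\omega)$ (Theorem~\ref{thm:lower}).
\end{itemize}
We do not give an efficient method for the global minimization on the surrogate. All statements assume exact arithmetic, and the absolute constants are not optimized.

Several ingredients come from earlier work. Optimizing on a surrogate is the idea of the model function framework for linear systems \cite{CL18}, where the surrogate is updated iteratively and the guarantee is local. Our sweeps adapt the randomize-then-orthogonalize rounding of tensor trains \cite{Ose11,HSW17,AlD23} to Volterra kernels. Tensor trains were built from random linearized solves in \cite{ACG20}. Cazeaux, Dupuy, and Figueroa Justiniano \cite{CDF26} showed that Gaussian tensor train sketches need a width only linear in the tensor order. They bounded the squared rounding error by the optimal one times a factor proportional to that order. A $(1+\varepsilon)$-approximation of tensor trains with enlarged ranks is given in \cite{MWZ24}. These results bound the error of one approximant. To lose only a factor $1+\varepsilon$ at order exactly $r$, we show that the residual is almost orthogonal to every BQO system of low order. This is an analogue of projection-cost preservation for matrices \cite{CEMMP15}.

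Section~\ref{sec:2} collects two propositions on random matrices. Section~\ref{sec:3} recalls the $\sH_2$ problems and relates Sylvester equations to expansions of the kernels. In Section~\ref{sec:4}, we introduce the surrogates and compare their $\sH_2$ problem with the original one. Section~\ref{sec:5} contains the algorithm, its analysis, and the lower bounds.

\section{Preliminaries}\label{sec:2}

We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $\norm{\cdot}_F$ and $\langle\cdot,\cdot\rangle_F$ for the Frobenius norm and inner product, and $\sigma_1(H)\ge\sigma_2(H)\ge\dots$ for the singular values of $H$, continued by zeros. The columns of $\orth(H)$ form an orthonormal basis of the range of $H$. Empty matrices are allowed. The unit sphere of $\R^s$ has a $\gamma$-net with at most $(1+2/\gamma)^s$ points \cite[Corollary 4.2.13]{Ver18}.

\begin{definition}\label{def:chain}
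A \emph{Gaussian matrix of width $R$} has $R$ columns and independent $N(0,1/R)$ entries. A \emph{layer} is a matrix that equals $\diag(I_a,I_b\otimes G)$ up to fixed row and column permutations, where $a\ge0$, $b\ge 1$, and $G$ is Gaussian of width $R$. A \emph{Gaussian chain of depth $D$ and width $R$} is a product of $D$ independent layers.
\end{definition}

If $\Theta$ is a Gaussian chain, then $\diag(I,I\otimes\Theta)$ is a Gaussian chain of the same depth and width. The next proposition is a moment bound of the kind used in \cite{CDF26}, in a form that allows identity blocks.

\begin{proposition}\label{prop:moments}
Let $D\ge2$ and $q\ge1$ be integers, and let $\Omega$ be a Gaussian chain of depth at most $D$ and width $R\ge4Dq$. Then every unit vector $y$ satisfies $\E\norm{\Omega^Ty}^{2q}\le2^q$ and $\E\norm{\Omega^Ty}^{-2q}\le2^q$.
\end{proposition}

\begin{proof}
The transpose of a layer leaves a part $y_0$ of $y$ unchanged and maps the rest, reshaped into a matrix $Z$, to $G^TZ$. By rotational invariance, the squared norm of the image is distributed as $\norm{y_0}^2+\sum_i\sigma_i(Z)^2\chi_i$, where each $\chi_i$ has the law of $\chi:=\chi_R^2/R$. This is a convex combination of $1$ and the $\chi_i$. The functions $x^{\pm q}$ are convex on $(0,\infty)$ and $\E\chi^{\pm q}\ge1$, so the $\pm q$-th moment of this combination is at most $\E\chi^{\pm q}$. Conditioning on one layer after another gives $\E\norm{\Omega^Ty}^{\pm2q}\le(\E\chi^{\pm q})^D$. Finally, $R-2q\ge3Dq$, and therefore
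\[
\E\chi^{q}=\prod_{j=0}^{q-1}\Bigl(1+\frac{2j}R\Bigr)\le e^{q/(4D)},\qquad
\E\chi^{-q}=\prod_{j=1}^{q}\Bigl(1+\frac{2j}{R-2j}\Bigr)\le e^{(q+1)/(3D)}.
\]
Both bounds are at most $2^{q/D}$.
\end{proof}

Next, we show that a matrix is small on the null space of its sketch. For unstructured Gaussian sketches, bounds of this type are known from \cite{HMT11,HKNPU21}.

\begin{proposition}\label{prop:null}
Let $H$ be a fixed real matrix, let $\ell\ge1$ and $D\ge2$ be integers, and let $\Omega$ be a Gaussian chain of depth at most $D$ and width $R\ge32D\ell$. With probability at least $1-3^{-\ell}$,
\[
\norm{Hv}^2\le\frac{257}{\ell}\sum_{i>\ell}\sigma_i(H)^2\,\norm v^2\qquad\text{for all $v$ with }\Omega^THv=0.
\]
\end{proposition}

\begin{proof}
Put $q:=8\ell$, $\sigma_i:=\sigma_i(H)$, and $\varsigma:=\ell^{-1}\sum_{i>\ell}\sigma_i^2$. Let $U$ be a fixed matrix with at most $2\ell$ orthonormal columns. Then $\norm{\Omega^TU}$ is at most twice the maximum of $\norm{\Omega^TUy}$ over a $\frac12$-net of the unit sphere. Hence, Proposition~\ref{prop:moments} gives
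\begin{equation}\label{eq:block}
\E\norm{\Omega^TU}^{2q}\le4^q\,5^{2\ell}\,2^q\le12^q.
\end{equation}
Split the singular value decomposition as $H=H'+H''$, where $H'$ contains the first $2\ell$ terms. Let $U'$ hold the left singular vectors of $H'$. For $j\ge2$, let $U^{(j)}$ hold the left singular vectors with indices $j\ell+1,\dots,(j+1)\ell$. Then
\[
\norm{\Omega^TH''}^2\le\sum_{j\ge2}\sigma_{j\ell+1}^2\norm{\Omega^TU^{(j)}}^2,\qquad
\norm{H''}^2\le\sum_{j\ge2}\sigma_{j\ell+1}^2\le\varsigma,
\]
because $\sigma_{j\ell+1}^2$ is at most the mean of the preceding $\ell$ squared singular values. By \eqref{eq:block}, Minkowski's inequality in $L^q$, and Markov's inequality, each of the two bounds
\[
\norm{\Omega^TH''}^2\le16\varsigma,\qquad\norm{\Omega^TU'}^2\le16
\]
fails with probability at most $(3/4)^q\le9^{-\ell}$.

By the bound on negative moments, $\norm{\Omega^Ty}\ge\frac13$ holds on a $\frac1{48}$-net of the unit sphere in the range of $U'$, except with probability $97^{2\ell}(2/9)^q\le9^{-\ell}$. If none of the three failures occurs, then $\norm{\Omega^Ty}\ge(\frac13-\frac4{48})\norm y=\frac14\norm y$ on the range of $U'$. For a unit vector $v$ with $\Omega^THv=0$, we obtain
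\[
\norm{H'v}\le4\norm{\Omega^TH'v}=4\norm{\Omega^TH''v}\le16\sqrt\varsigma .
\]
Thus, $\norm{Hv}^2=\norm{H'v}^2+\norm{H''v}^2\le257\varsigma$. The total failure probability is at most $3\cdot9^{-\ell}\le3^{-\ell}$.
\end{proof}

\section{System theoretical preliminaries}\label{sec:3}

This section states the two approximation problems and explains which information about a BQO system is obtained from a standard Sylvester equation.

\subsection{$\sH_2$ optimal reduction for BQO systems}\label{sec:H2}

Let $\bar P_1(t_1):=e^{At_1}B$ and $\bar P_i(t_1,\dots,t_i):=e^{At_i}[N_1\bar P_{i-1}\,\dots\,N_m\bar P_{i-1}]$. Up to the arrangement of their entries, the kernels of \eqref{eq:BQO} introduced in \cite{FGP26a} are
\[
h_{C,i}=C\bar P_i(t_1,\dots,t_i),\qquad
h_{M,i,i'}=\bigl(\bar P_i(t_1,\dots,t_i)^TM_j\bar P_{i'}(\bar t_1,\dots,\bar t_{i'})\bigr)_{j=1}^p,\qquad i,i'\ge1.
\]
The squared $\sH_2$ norm is the sum of the squared $L^2$ norms of all entries of all kernels. It controls the output error for square integrable inputs \cite[Corollary 4.8]{FGP26a}. We identify a system with its family of kernels and denote by $\mathfrak H$ the Hilbert space of all square integrable families of this shape. With $P_i:=\int\bar P_i\bar P_i^T$ and $P:=\sum_iP_i$, we have
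\begin{equation}\label{eq:norm}
\norm\sS_{\sH_2}^2=\tr(CPC^T)+\sum_{j=1}^p\tr(PM_jPM_j)
\end{equation}
whenever the series for $P$ converges. The polynomial system $\sS^K$ of \cite{FGP26b} keeps the kernels with $i,i'\le K$ and sets the others to zero.

We treat two problems at once. Each has a target $\sT\in\mathfrak H$ and classes $\Sigma_s\subset\mathfrak H$ of models.
\begin{itemize}
\item In the \emph{full problem}, $\sT=\sS$ is assumed to have finite norm. The class $\Sigma_s$ consists of all BQO systems of order at most $s$ with stable state matrix and finite norm.
\item In the \emph{truncated problem}, $\sT=\sS^K$. The class $\Sigma_s$ consists of all $\hS^K$, where $\hS$ has order at most $s$ and a stable state matrix.
\end{itemize}
In both cases, the globally optimal error is
\[
\sE_r:=\inf_{\sG\in\Sigma_r}\norm{\sT-\sG}_{\sH_2}.
\]
The usual block diagonal error system shows that the difference of two members of $\Sigma_r$ belongs to $\Sigma_{2r}$.

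\subsection{Sylvester equations and rational expansions}\label{sec:sylv}

Fix a stable $F\in\R^{J\times J}$ and $f\in\R^J$ with $F+F^T+ff^T=0$. Then the components $\varphi_1,\dots,\varphi_J$ of $e^{Ft}f$ are orthonormal in $L^2(0,\infty)$. For given shifts $s_1,\dots,s_J>0$, one can take $f_a=\sqrt{2s_a}$ and the lower triangular matrix $F$ with $F_{aa}=-s_a$ and $F_{ab}=-f_af_b$ for $a>b$. This gives the Takenaka--Malmquist functions \cite{HVW05}, which also underlie the ADI iteration \cite{MOR16}. Define
\[
E_a:=\int_0^\infty\varphi_a(t)e^{At}\,dt,\qquad a=1,\dots,J.
\]
For $S_1,\dots,S_J,Y\in\R^{n\times s}$, the integral formula for the solution of a Sylvester equation yields
\begin{subequations}\label{eq:sylv}
\begin{align}
\textstyle\sum_aE_aS_a&=\Xi(f\otimes I_s),&&\text{where}\quad A\Xi+\Xi(F\otimes I_s)+[S_1\,\dots\,S_J]=0,\label{eq:sylv1}\\
[E_1^TY\,\dots\,E_J^TY]&=\Xi,&&\text{where}\quad A^T\Xi+\Xi(F^T\otimes I_s)+Y(f^T\otimes I_s)=0.\label{eq:sylv2}
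\end{align}
\end{subequations}
With a Schur form of $F$, either equation takes $Js$ shifted linear solves, and only $J$ shifts occur.

We call the $d:=Jm$ pairs $\mu=(a,l)$ \emph{letters}, number them from $1$ to $d$, and set
\[
T_\mu:=E_aN_l,\qquad \sX_1:=[E_ab_l]_{\mu}\in\R^{n\times d},\qquad
\sX_k:=[T_1\sX_{k-1}\,\dots\,T_d\sX_{k-1}],\qquad \sX:=[\sX_1\,\dots\,\sX_K].
\]
The columns of $\sX_k\in\R^{n\times d^k}$ are the coefficients of the columns of $\bar P_k$ with respect to the orthonormal products $\varphi_{a_1}(t_1)\cdots\varphi_{a_k}(t_k)$.

Let $\sP_0$ be the orthogonal projector of $\mathfrak H$ that keeps the kernels with $i,i'\le K$ and projects them onto the span of the $\varphi_a$ in every time variable. We identify the elements of its range isometrically with their coefficient matrices. For both problems, $\sP_0\sT$ is then given by
\begin{equation}\label{eq:h}
h:=\begin{bmatrix}h_0\\h_1\\\vdots\\h_p\end{bmatrix}
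=\begin{bmatrix}C\sX\\\sX^TM_1\sX\\\vdots\\\sX^TM_p\sX\end{bmatrix}=L\sX,\qquad
L^T:=[C^T\;M_1\sX\,\dots\,M_p\sX].
\end{equation}
These matrices have more than $d^K$ entries and are used only in the analysis. The \emph{discretization error} is
\[
\tau:=\norm{\sT-\sP_0\sT}_{\sH_2}.
\]
It depends only on the target and on $K$, $F$, and $f$. In particular, it does not involve any reduced model. Under a contraction condition that is standard in \cite{FGP26a,FGP26b}, it can be bounded as follows.

\begin{proposition}\label{prop:tau}
Let $\norm{e^{At}}\le\beta e^{-\alpha t}$ for $t\ge0$ with $\alpha>0$, and let $\beta^2\norm{\mathcal N_T}^2/(2\alpha)\le\theta<1$. Put
\[
\varrho:=\frac{\beta^2\norm B_F^2}{2\alpha(1-\theta)},\qquad
\Lambda^2:=\varrho\norm C^2+2\varrho^2\norm{\mathcal M}^2,\qquad
\zeta^2:=\frac{2\alpha}{\beta^2}\int_0^\infty\Bigl\lVert e^{At}-\sum_a\varphi_a(t)E_a\Bigr\rVert^2dt.
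\]
\begin{enumerate}
\item[(a)] It holds that $\tau^2\le\Lambda^2\bigl(\theta^K+\zeta^2/(1-\theta)\bigr)$.
\item[(b)] Suppose that the numerical range of $-A$ lies in
\begin{equation}\label{eq:sector}
\{z\in\mathbb C:\ \operatorname{Re}z\ge\alpha,\ \abs{\arg z}\le\psi\},\qquad\psi<\pi/2,
\end{equation}
and take $\beta=1$. Use each of the shifts $\alpha,2\alpha,\dots,2^{q-1}\alpha$ exactly $q$ times, so that $J=q^2$. Then $\zeta\le c_1e^{-c_2q}$, where $c_1,c_2>0$ depend only on $\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) It suffices to treat the full problem, for which $\tau$ is larger. Let $\sL(X):=\int_0^\infty e^{At}Xe^{A^Tt}dt$ and $\sL_0(X):=\sum_aE_aXE_a^T$. By orthonormality, $(\sL-\sL_0)(X)=\int_0^\infty D(t)XD(t)^Tdt$ with $D(t):=e^{At}-\sum_a\varphi_a(t)E_a$. Put $g:=\beta^2/(2\alpha)$. For positive semidefinite $X$, we thus have
\[
\tr\sL_0(X)\le\tr\sL(X)\le g\tr X,\qquad \tr(\sL-\sL_0)(X)\le g\zeta^2\tr X,\qquad
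\tr\sum_lN_lXN_l^T\le\frac\theta g\tr X.
\]
In particular, $\tr P_i\le g\theta^{i-1}\norm B_F^2$ and $\tr P\le\varrho$. The matrices $D_i:=P_i-\sX_i\sX_i^T$ satisfy $D_1=(\sL-\sL_0)(BB^T)$ and
\[
D_i=(\sL-\sL_0)\Bigl(\sum_lN_lP_{i-1}N_l^T\Bigr)+\sL_0\Bigl(\sum_lN_lD_{i-1}N_l^T\Bigr).
\]
By induction, they are positive semidefinite with $\tr D_i\le i\zeta^2g\theta^{i-1}\norm B_F^2$. Hence, $P^0:=\sX\sX^T$ satisfies $0\le P^0\le P$ and $\tr(P-P^0)\le\varrho(\theta^K+\zeta^2/(1-\theta))$. By \eqref{eq:norm} and \eqref{eq:h},
\[
\tau^2=\norm\sS_{\sH_2}^2-\norm h_F^2=\tr\Bigl((P-P^0)\Bigl(C^TC+\sum_jM_j(P+P^0)M_j\Bigr)\Bigr).
\]
The second factor in the trace has norm at most $\norm C^2+2\varrho\norm{\mathcal M}^2$, which proves (a).

(b) After rescaling time, $\alpha=1$. Below, $c$ denotes constants that depend only on $\psi$. Let $\Gamma$ be the boundary of $\{\operatorname{Re}z\ge\frac12,\ \abs{\arg z}\le\frac\psi2+\frac\pi4\}$. On $\Gamma$, we have $\abs z\le c\operatorname{Re}z$ and $\norm{(zI+A)^{-1}}\le c/\abs z$, the latter because the resolvent is bounded by the inverse distance to the numerical range. Moreover, $e^{At}=\frac1{2\pi\mathrm i}\int_\Gamma e^{-zt}(zI+A)^{-1}dz$ for $t>0$.

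The Laplace transform maps the span of the $\varphi_a$ onto the orthogonal complement of $\mathfrak bH^2$ in the Hardy space $H^2$, where $\mathfrak b(z):=\prod_a\frac{z-s_a}{z+s_a}$. It maps $e^{-zt}$ to a reproducing kernel. So the $L^2$ distance of $e^{-zt}$ from this span is $\abs{\mathfrak b(z)}/\sqrt{2\operatorname{Re}z}$, and Minkowski's inequality gives
\[
\zeta\le c\int_\Gamma\abs{\mathfrak b(z)}\,\abs z^{-3/2}\,\abs{dz}.
\]
Every factor of $\mathfrak b$ has modulus at most one on $\Gamma$. If $z\in\Gamma$ and $\abs z\le2^q$, then some shift is within a factor two of $\abs z$. The corresponding $q$ factors have modulus at most $\rho_\psi<1$. Hence, this part of $\Gamma$ contributes at most $c\rho_\psi^q$. The rest contributes at most $c\,2^{-q/2}$.
\end{proof}

\section{$\sH_2$ optimal reduction via cascade surrogates}\label{sec:4}

We now compress the coefficient matrix \eqref{eq:h}, one Volterra degree at a time. Nothing in this section is random.

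\subsection{Cascade surrogates}

Let $r_0:=1$. For $k=1,\dots,K$, let $Q_k\in\R^{dr_{k-1}\times r_k}$ have orthonormal columns, and denote its block row for the letter $(a,l)$ by $Q_{k,a,l}\in\R^{r_{k-1}\times r_k}$. Starting from $U_0:=1$, define
\begin{equation}\label{eq:nested}
W_k:=I_d\otimes U_{k-1},\qquad U_k:=W_kQ_k,\qquad Z_k:=\sX_kW_k,\qquad V_k:=\sX_kU_k=Z_kQ_k.
\end{equation}
The matrices $W_k$ and $U_k$ have orthonormal columns. Furthermore, $Z_1=\sX_1$ and $Z_k=[T_1V_{k-1}\,\dots\,T_dV_{k-1}]$ for $k\ge2$.

\begin{definition}\label{def:surr}
The \emph{cascade surrogate} $\tS$ associated with $Q_1,\dots,Q_K$ is the BQO system with states $\xi_k\in\R^{Jr_k}$, $k=1,\dots,K$, and equations
\begin{align*}
\dot\xi_k&=(F^T\otimes I_{r_k})\xi_k+\sum_{l=1}^m[Q_{k,1,l}\,\dots\,Q_{k,J,l}]^Tz_{k-1}u_l,&
z_0&:=1,\quad z_k:=(f^T\otimes I_{r_k})\xi_k,\\
\widetilde y_j&=(CVz)_j+z^T(V^TM_jV)z,&
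V&:=[V_1\,\dots\,V_K],\quad z:=[z_1^T\,\dots\,z_K^T]^T.
\end{align*}
\end{definition}

The surrogate has order $J(r_1+\dots+r_K)$. Its state matrix is stable and block diagonal, and its bilinear matrices are strictly block lower triangular. Hence, $\tS=\tS^K$.

Put $\Phi:=\diag(U_1U_1^T,\dots,U_KU_K^T)$. Let $\sP$ be the orthogonal projector of $\mathfrak H$ that first applies $\sP_0$ and then maps a coefficient matrix with blocks $g_0,g_1,\dots,g_p$ to the one with blocks $g_0\Phi,\Phi g_1\Phi,\dots,\Phi g_p\Phi$.

\begin{lemma}\label{lem:proj}
It holds that $\tS=\sP\sT$.
\end{lemma}

\begin{proof}
The impulse response from $z_{k-1}u_l$ to $z_k$ is $\sum_a\varphi_a(t)Q_{k,a,l}^T$. So the only nonzero kernel of $z_k$ has degree $k$. Its coefficient for the letters $\mu_1,\dots,\mu_k$ is $Q_{k,\mu_k}^T\cdots Q_{1,\mu_1}^T$, which is the corresponding column of $U_k^T$. Therefore, the kernels of $Vz$ have the coefficient matrix $[V_1U_1^T\,\dots\,V_KU_K^T]=\sX\Phi$. The output equation then gives the blocks $C\sX\Phi$ and $\Phi\sX^TM_j\sX\Phi$.
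\end{proof}

\subsection{$\sH_2$ optimality for cascade surrogates}

Let $g$ be a matrix whose columns are partitioned like those of $\sX$, and let $1\le k\le K$. For $i=k,\dots,K$, cut the $i$-th column block of $g$ into $d^{i-k}$ consecutive blocks of $d^k$ columns. The \emph{unfolding} $g\unf k$ stacks all these blocks on top of each other. The map $g\mapsto g\unf k$ is linear, and $\norm{g\unf k}_F\le\norm g_F$.

For $h=L\sX$, the stacked blocks are $LT_{\mu_i}\cdots T_{\mu_{k+1}}\sX_k$. We fix their order such that
\begin{equation}\label{eq:unf}
H_k:=h\unf k=\sY_k^T\sX_k,\qquad
\sY_K:=L^T,\qquad \sY_k:=[L^T\;T_1^T\sY_{k+1}\,\dots\,T_d^T\sY_{k+1}].
\end{equation}
This factorization is valid for any left factor $L$ and any system. In particular,
\begin{equation}\label{eq:rank}
\operatorname{rank}\,(L'\widehat\sX)\unf k\le s\qquad\text{for every matrix $L'$, if $\widehat\sX$ belongs to a system of order $s$.}
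\end{equation}
The coefficient matrix $g$ of $\sP_0\sG$, $\sG\in\Sigma_r$, is of this form, and $\norm{H_k-g\unf k}_F\le\norm{\sT-\sG}_{\sH_2}$. So the Eckart--Young theorem yields
\begin{equation}\label{eq:tail}
\sum_{i>r}\sigma_i(H_k)^2\le\sE_r^2,\qquad k=1,\dots,K.
\end{equation}

The directions discarded at degree $k$ are described by the orthogonal projector $\Delta_k$ below. We measure the loss in the spectral norm and set
\begin{equation}\label{eq:eta}
\Delta_k:=W_kW_k^T-U_kU_k^T=W_k(I-Q_kQ_k^T)W_k^T,\qquad \eta:=\max_{1\le k\le K}\norm{H_k\Delta_k}.
\end{equation}
The residual $\sT-\tS$ need not be much smaller than $\sE_r$. However, for small $\eta$ and $\tau$, it is almost orthogonal to all systems of low order.

\begin{lemma}\label{lem:orth}
For every $s\ge1$ and every $\sG\in\Sigma_s$,
\[
\abs{\langle\sT-\tS,\sG\rangle_{\sH_2}}\le\bigl(\eta\sqrt{2sK}+\tau\bigr)\norm{\sG-\sP\sG}_{\sH_2}.
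\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:proj}, $\sT-\tS=(I-\sP_0)\sT+(\sP_0-\sP)\sT$. The first summand contributes at most $\tau\norm{\sG-\sP_0\sG}_{\sH_2}\le\tau\norm{\sG-\sP\sG}_{\sH_2}$.

For the second summand, let $g$, with blocks $g_0,\dots,g_p$, be the coefficient matrix of $\sP_0\sG$, and put $\Phi^\perp:=I-\Phi$. For $j\ge1$, the blocks $h_j$ and $g_j$ are symmetric, and $h_j-\Phi h_j\Phi=h_j\Phi^\perp+\Phi^\perp h_j\Phi$. Transposing the last term gives $\langle h_j-\Phi h_j\Phi,g_j\rangle_F=\langle h_j\Phi^\perp,(I+\Phi)g_j\rangle_F$. Thus,
\[
\langle(\sP_0-\sP)\sT,\sG\rangle_{\sH_2}=\langle h\Phi^\perp,\bar g\rangle_F,
\]
where $\bar g$ has the blocks $g_0,(I+\Phi)g_1,\dots,(I+\Phi)g_p$. Since $\bar g$ arises from $g$ by a multiplication from the left, its unfoldings have rank at most $s$ by \eqref{eq:rank}.

Next, $W_kW_k^T=I_d\otimes U_{k-1}U_{k-1}^T$ gives the telescoping sum $I-U_iU_i^T=\sum_{k=1}^iI_{d^{i-k}}\otimes\Delta_k$. Inserting it into each diagonal block of $\Phi^\perp$, we find
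\[
\langle h\Phi^\perp,\bar g\rangle_F=\sum_{k=1}^K\langle H_k\Delta_k,\bar g\unf k\Delta_k\rangle_F,\qquad
\norm{\bar g\Phi^\perp}_F^2=\sum_{k=1}^K\norm{\bar g\unf k\Delta_k}_F^2.
\]
A matrix $Y$ of rank at most $s$ satisfies $\abs{\langle X,Y\rangle_F}\le\sqrt s\,\norm X\norm Y_F$. Together with the Cauchy--Schwarz inequality in $k$, this shows $\abs{\langle h\Phi^\perp,\bar g\rangle_F}\le\eta\sqrt{sK}\,\norm{\bar g\Phi^\perp}_F$. Finally,
\begin{align*}
\norm{\bar g\Phi^\perp}_F^2&=\norm{g_0\Phi^\perp}_F^2+\sum_{j=1}^p\bigl(4\norm{\Phi g_j\Phi^\perp}_F^2+\norm{\Phi^\perp g_j\Phi^\perp}_F^2\bigr)\\
&\le2\norm{g_0\Phi^\perp}_F^2+2\sum_{j=1}^p\norm{g_j-\Phi g_j\Phi}_F^2\le2\norm{\sG-\sP\sG}_{\sH_2}^2,
\end{align*}
where we used the symmetry of $g_j$ once more.
\end{proof}

\begin{theorem}\label{thm:transfer}
Consider the full or the truncated problem and a cascade surrogate $\tS$. Put $\delta:=2\eta\sqrt{rK}+\tau$.
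\begin{enumerate}
\item[(a)] The surrogate satisfies $\norm{\sT-\tS}_{\sH_2}\le\sE_r+2\delta$.
\item[(b)] The function $\sG\mapsto\norm{\sT-\sG}_{\sH_2}^2-\norm{\tS-\sG}_{\sH_2}^2$ is Lipschitz continuous on $\Sigma_r$ with constant $2\delta$.
\item[(c)] Let $\Sigma'\subset\Sigma_r$ be any subset and $\gamma\ge0$. If $\sG_*\in\Sigma'$ satisfies $\norm{\tS-\sG_*}_{\sH_2}^2\le\inf_{\sG\in\Sigma'}\norm{\tS-\sG}_{\sH_2}^2+\gamma^2$, then
\[
\norm{\sT-\sG_*}_{\sH_2}\le\inf_{\sG\in\Sigma'}\norm{\sT-\sG}_{\sH_2}+2\delta+\gamma.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\sG\in\Sigma_r$, $e:=\norm{\sT-\sG}_{\sH_2}$, and $\rho:=\norm{\sT-\tS}_{\sH_2}$. Since $\tS=\sP\sT$, we have $\norm{\sG-\sP\sG}_{\sH_2}\le\rho+e$. Lemma~\ref{lem:orth} gives
\[
\rho^2=\langle\sT-\tS,\sT-\sG\rangle_{\sH_2}+\langle\sT-\tS,\sG\rangle_{\sH_2}\le\rho e+\delta(\rho+e).
\]
If $\rho>e$, this implies $\rho-e\le2\delta$. Now take the infimum over $\sG$.

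(b) The values of the function at $\sG_1,\sG_2\in\Sigma_r$ differ by $-2\langle\sT-\tS,\sG_1-\sG_2\rangle_{\sH_2}$. Apply Lemma~\ref{lem:orth} with $s=2r$.

(c) Let $\sG\in\Sigma'$, $e:=\norm{\sT-\sG}_{\sH_2}$, and $e_*:=\norm{\sT-\sG_*}_{\sH_2}$. By (b), $e_*^2-e^2\le\gamma^2+2\delta(e_*+e)$. That is, $(e_*-e-2\delta)(e_*+e)\le\gamma^2$. The second factor is at least as large as the first, so $e_*-e-2\delta\le\gamma$.
\end{proof}

\begin{remark}
The subset in (c) may encode any structural constraint on the reduced model. Part (b) also transfers the first-order optimality conditions. If $\sG_*$ is stationary for the surrogate problem, then $\abs{\langle\sT-\sG_*,\dot\sG\rangle_{\sH_2}}\le\delta\norm{\dot\sG}_{\sH_2}$ for the velocity $\dot\sG$ at $\sG_*$ of every differentiable curve in $\Sigma_r$. Moreover, because of the triangular structure, the fixed-point iteration for a generalized Sylvester equation of $\tS$ terminates after $K$ steps. So on $\tS$, the truncated iteration of \cite{FGP26b} with index $K$ coincides with the untruncated iteration of \cite{FGP26a}.
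\end{remark}

\section{Computing the surrogate: Algorithm and lower bounds}\label{sec:5}

It remains to find matrices $Q_k$ that make $\eta$ small, without forming the unfoldings $H_k$. We do this in Section~\ref{sec:alg} and examine the optimality of the cost in Section~\ref{sec:lower}.

\subsection{A three-sweep algorithm for BQO systems}\label{sec:alg}

The first two sweeps of Algorithm~\ref{alg:1} have the same structure as the two sweeps in a step of \texttt{T-BQO-TSIA}. The difference is that fresh Gaussian matrices take the place of the reduced input, output, and bilinear matrices. The third sweep builds the surrogate.

\begin{algorithm}[ht]
\caption{Three-sweep algorithm for BQO systems}\label{alg:1}
\begin{algorithmic}[1]
\Require $\sS$ as in \eqref{eq:BQO}, truncation index $K$, $F$ and $f$ as in Section~\ref{sec:sylv}, width $R$
\Ensure Cascade surrogate $\tS$ of order at most $KJR$
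\State Draw independent Gaussian matrices $G_1,\dots,G_K,G_1',\dots,G_K'$ of width $R$ and conforming heights. Let $X^{(0)}$ and $Y_{K+1}$ be empty.
\State For $k=1,\dots,K$, compute
\[
X^{(k)}=[\sX_1\;\;T_1X^{(k-1)}\,\dots\,T_dX^{(k-1)}]\,G_k .
\]
\State For $k=K,\dots,1$, compute
\[
Y_k=[C^T\;\;M_1X^{(K)}\,\dots\,M_pX^{(K)}\;\;T_1^TY_{k+1}\,\dots\,T_d^TY_{k+1}]\,G_k'
\]
and store $E_1^TY_k,\dots,E_J^TY_k$.
\State For $k=1,\dots,K$, with $Z_1=\sX_1$ and $Z_k=[T_1V_{k-1}\,\dots\,T_dV_{k-1}]$ for $k\ge2$, compute
\[
Q_k=\orth(Z_k^TY_k),\qquad V_k=Z_kQ_k.
\]
\State Assemble $\tS$ according to Definition~\ref{def:surr}.
\end{algorithmic}
\end{algorithm}

The bracketed matrices are never formed. The matrices $X^{(k)}$ and $V_k$ are sums $\sum_aE_aS_a$, in which the columns of $S_a$ are linear combinations of the columns of $B$ and of $N_lX^{(k-1)}$ or $N_lV_{k-1}$, respectively. Each of them costs one equation \eqref{eq:sylv1}. For each $k$, the matrices $E_a^TY_k$ cost one equation \eqref{eq:sylv2}. They yield both $Y_{k-1}$ and $Z_k^TY_k$ without further solves.

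In total, the algorithm solves $3K$ standard Sylvester equations, which amounts to at most $3KJR$ shifted linear solves. It uses at most $3mKR$ products of a vector with some $N_l$ or $N_l^T$, and at most $p(K+1)R$ products with some $M_j$. The remaining arithmetic is linear in $n$ and polynomial in $K,J,R,m,p$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\sS$ be a BQO system with stable $A$, and consider the full or the truncated problem of Section~\ref{sec:H2}. Let $r\ge1$ and $0<\varepsilon\le1$, and run Algorithm~\ref{alg:1} with
\[
R\ge c_0K^2r/\varepsilon^2.
\]
Then, with probability at least $1-e^{-5Kr}$, the number $\delta$ in Theorem~\ref{thm:transfer} satisfies $2\delta\le\varepsilon\sE_r+2\tau$. In this event,
\[
\norm{\sT-\tS}_{\sH_2}\le(1+\varepsilon)\sE_r+2\tau,
\]
and every $\sG_*\in\Sigma_r$ that minimizes $\norm{\tS-\sG}_{\sH_2}^2$ over $\Sigma_r$ up to $\gamma^2$, $\gamma\ge 0$, satisfies
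\[
\norm{\sT-\sG_*}_{\sH_2}\le(1+\varepsilon)\sE_r+2\tau+\gamma.
\]
\end{theorem}

\begin{proof}
First, we show that $Y_k=\sY_k\Omega_k$ for a Gaussian chain $\Omega_k$ of depth at most $2K$. We suppress fixed permutations of rows and columns. The matrices $\sX^{(k)}:=[\sX_1\,\dots\,\sX_k]$ satisfy $\sX^{(k)}=[\sX_1\;T_1\sX^{(k-1)}\,\dots\,T_d\sX^{(k-1)}]$. By induction,
\[
X^{(k)}=\sX^{(k)}\Theta_k,\qquad \Theta_1:=G_1,\qquad \Theta_k:=\diag(I,I_d\otimes\Theta_{k-1})G_k.
\]
So $X^{(K)}=\sX\Theta_K$, and $\Theta_K$ is a chain of depth $K$.

Let $\sY_k'$ be defined by the recursion \eqref{eq:unf} with $L^T$ replaced by $[C^T\;M_1X^{(K)}\,\dots\,M_pX^{(K)}]$. This multiplies every copy of $\sX$ in $\sY_k$ by $\Theta_K$ from the right, so $\sY_k'=\sY_k\diag(I,I\otimes\Theta_K)$. A second induction gives
\[
Y_k=\sY_k'\Theta_k',\qquad\Theta_K':=G_K',\qquad\Theta_k':=\diag(I,I_d\otimes\Theta_{k+1}')G_k'.
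\]
Hence, $\Omega_k:=\diag(I,I\otimes\Theta_K)\Theta_k'$ is a chain of depth $2K-k+1$, as claimed.

Next, put $\ell:=\lceil4112Kr/\varepsilon^2\rceil$ and $c_0:=64\cdot4113$, so that $R\ge64K\ell$. We apply Proposition~\ref{prop:null} with $D=2K$ to the deterministic matrices $H_1,\dots,H_K$ and use \eqref{eq:tail}. With probability at least $1-K3^{-\ell}\ge1-e^{-5Kr}$, we have
\begin{equation}\label{eq:event}
\norm{H_kv}^2\le\frac{257}\ell\,\sE_r^2\,\norm v^2\qquad\text{for all $k$ and all $v$ with }\Omega_k^TH_kv=0.
\end{equation}
By \eqref{eq:nested}, \eqref{eq:unf}, \eqref{eq:eta}, and the choice of $Q_k$,
\[
\Omega_k^TH_k\Delta_k=Y_k^T\sX_kW_k(I-Q_kQ_k^T)W_k^T=(Z_k^TY_k)^T(I-Q_kQ_k^T)W_k^T=0.
\]
The projector $\Delta_k$ depends on $\Omega_k$. This causes no difficulty, because \eqref{eq:event} holds for all vectors in the null space simultaneously. Applying it to the range of $\Delta_k$ gives $\eta^2\le257\sE_r^2/\ell$. As $4112=16\cdot257$, we conclude that $4\eta\sqrt{rK}\le\varepsilon\sE_r$, i.e., $2\delta\le\varepsilon\sE_r+2\tau$. The remaining claims are parts (a) and (c) of Theorem~\ref{thm:transfer}.
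\end{proof}

The theorem needs no gap between singular values and no bound on the decay of the Volterra series of the reduced models. The term $\norm{\hS-\hS^K}_{\sH_2}$, which is left uncontrolled in the error splitting of \cite{FGP26b}, does not appear.

\begin{corollary}\label{cor:sector}
Let the numerical range of $-A$ lie in the set \eqref{eq:sector}, let $\norm{\mathcal N_T}^2\le2\alpha\theta$ with $\theta<1$, and let $\Lambda$ be as in Proposition~\ref{prop:tau}. Given $r\ge1$, $0<\varepsilon\le1$, and $0<\omega\le\frac12$, Algorithm~\ref{alg:1} can be run with
\[
O(\log(1/\omega))\ \text{Sylvester equations}\qquad\text{and}\qquad O\bigl(r\varepsilon^{-2}\log^5(1/\omega)\bigr)\ \text{linear solves}
\]
so that the following holds with probability at least $0.99$. Every $\hS\in\Sigma_r$ that minimizes $\norm{\tS-\hS}_{\sH_2}^2$ up to $(\omega\Lambda/2)^2$ in the full problem satisfies
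\[
\norm{\sS-\hS}_{\sH_2}\le(1+\varepsilon)\sE_r+\omega\Lambda.
\]
The surrogate itself satisfies the same bound and has order $O(r\varepsilon^{-2}\log^5(1/\omega))$. The implied constants depend only on $\theta$ and $\psi$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:tau}, we reach $\tau\le\omega\Lambda/4$ with $K=O(\log(1/\omega))$ and $J=O(\log^2(1/\omega))$. Apply Theorem~\ref{thm:main} with $R=\lceil c_0K^2r/\varepsilon^2\rceil$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

Let $\mathcal C$ be the class of all systems, of any order, with
\[
m=2,\quad p=1,\quad A=-I,\quad\mathcal M=0,\quad
\max\{\norm B_F,\norm C,\norm{\mathcal N},\norm{\mathcal N_T}\}\le1.
\]
We consider methods that are given $n$, $A$, $B$, and $C$, and that access $N_l$ and $N_l^T$ only through exact products with vectors. The vectors may be chosen adaptively, and all other computations are free. A \emph{round} is a batch of products whose vectors are all chosen before any of its results is seen. Forming the right-hand side of a standard Sylvester equation in \texttt{T-BQO-TSIA} takes one round. So does each application of a generalized Sylvester operator in a Krylov method.

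We call a method \emph{$(r,\omega)$-accurate} if, for every $\sS\in\mathcal C$, it returns with probability at least $2/3$ a system $\hS$ with
\[
\norm{\sS-\hS}_{\sH_2}\le2\sE_r+\omega.
\]
Here, $\sE_r$ refers to the full problem, and the order of $\hS$ is not restricted. On $\mathcal C$, Proposition~\ref{prop:tau} applies with $\theta=\frac12$ and $\Lambda\le1$, and the single shift $s_1=1$ gives $\zeta=0$. So Algorithm~\ref{alg:1} is $(r,\omega)$-accurate with
\[
O(r\log^3(1/\omega))\ \text{products}\qquad\text{in}\qquad O(\log(1/\omega))\ \text{rounds}.
\]

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\omega_0>0$ such that the following worst-case bounds hold for $0<\omega\le\omega_0$ and $r\ge\log_2(1/\omega)$.
\begin{enumerate}
\item[(a)] Every deterministic $(r,\omega)$-accurate method needs at least $c\,\omega^{-1/3}$ products.
\item[(b)] Every $(r,\omega)$-accurate method needs at least $c\min\{r,\omega^{-1/3}\}$ products.
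\item[(c)] Every $(r,\omega)$-accurate method that uses at most $1/\omega$ products needs more than $\frac1{13}\log_2(1/\omega)$ rounds.
\end{enumerate}
\end{theorem}

The proof of (a) uses the null space argument that rules out deterministic $\ell_2$ instance optimality in compressed sensing \cite{CDD09}. The information recursion in (c) is modeled on \cite{SER18}. In (b) and (c), we use a standard consequence of rotational invariance. Suppose that an isotropic Gaussian vector is observed through its projections onto increasing subspaces, each chosen as a function of the earlier observations. Then, given these observations, its component in the orthogonal complement is still isotropic Gaussian, with the same variance and with the projected mean.

\begin{proof}
For (a) and (b), let $k\ge1$ and $\nu:=2^k$. The state space has the orthonormal basis $x_w,x_w'$, where $w$ runs through the words of length at most $k$ over $\{1,2\}$. Its dimension is less than $4\nu$. Set $B:=[x_\emptyset\;0]$ and $C:=(x_\emptyset')^T$. For a matrix $\Gamma\in\R^{\nu\times\nu}$ indexed by the words of length $k$, define
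\[
N_lx_w:=\tfrac12x_{wl},\quad N_lx_{wl}':=\tfrac12x_w'\quad(\abs w<k,\ l=1,2),\qquad
N_1x_w:=\tfrac12\sum_{\abs v=k}\Gamma_{vw}x_v'\quad(\abs w=k).
\]
On the remaining basis vectors, $N_l$ vanishes. Call this system $\sS_\Gamma$. If $\norm\Gamma\le1$, then $\norm{N_l}\le\frac12$ and $\sS_\Gamma\in\mathcal C$.

The only nonzero kernel of $\sS_\Gamma$ has degree $2k+2$. Apart from zeros, its entries are $2^{-2k-1}\Gamma_{vw}e^{-t_1-\dots-t_{2k+2}}$, one for each pair $(v,w)$. Therefore, $\Gamma\mapsto\sS_\Gamma$ is a linear map into $\mathfrak H$, and
\begin{equation}\label{eq:iso}
\norm{\sS_\Gamma}_{\sH_2}=\frac{\norm\Gamma_F}{4\nu^3}.
\end{equation}
If $\Gamma$ has a single nonzero entry, this kernel is realized by a chain of $2k+2$ states. Each product with $N_l$ or $N_l^T$ reveals at most one product with $\Gamma$ or $\Gamma^T$.

(a) Let $\nu$ be the largest power of two with $10\nu^3\le1/\omega$. Then $2k+2\le r$. Suppose that the method uses at most $\nu/32$ products on $\sS_0$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the spans of the vectors that it multiplies by $\Gamma$ and by $\Gamma^T$, respectively, in this run. Their traces are at most $\nu/32$. So there are coordinate vectors $e_w,e_v$ with $\norm{\Pi e_w}^2\le\frac1{32}$ and $\norm{\Pi'e_v}^2\le\frac1{32}$. The matrix $\Gamma:=(I-\Pi')e_ve_w^T(I-\Pi)$ satisfies
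\[
\norm\Gamma\le1,\qquad\norm{\Gamma-e_ve_w^T}_F^2=1-\norm\Gamma_F^2\le\tfrac1{16}.
\]
On $\sS_\Gamma$ and on $\sS_{-\Gamma}$, the method receives the same answers as on $\sS_0$. It thus returns the same model for both. By \eqref{eq:iso}, its error exceeds $0.96/(4\nu^3)$ for one of them. However, $2\sE_r+\omega\le(0.5+0.4)/(4\nu^3)$ for both, which is a contradiction.

(b) Let $\nu$ be the largest power of two with $4\nu\le r$ and $10\nu^3\le1/\omega$. Then $\sE_r=0$ for every $\Gamma$, and $\nu$ is large if $\omega_0$ is small. Take $\Gamma=G/(3\sqrt\nu)$, where $G$ has independent standard normal entries. Then $\norm\Gamma\le1$ with probability at least $1-e^{-\nu/2}$ \cite[Theorem II.13]{DS01}.

Suppose that the method uses at most $\nu/2$ products. Given its answers, $G$ is still standard Gaussian on a subspace of dimension at least $\nu^2/4$. Write the orthogonal projection of the returned model onto $\{\sS_\Gamma:\Gamma\in\R^{\nu\times\nu}\}$ as $\sS_{\widehat G/(3\sqrt\nu)}$. Among balls of a given radius, the centered one has the largest Gaussian measure. So $\norm{G-\widehat G}_F>\nu/4$ with probability tending to one as $\nu\to\infty$. By \eqref{eq:iso}, the error then exceeds $\sqrt\nu/(48\nu^3)$, which is larger than $\omega$ for $\nu\ge32$. This contradicts the accuracy of the method.

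(c) Put $s:=\lfloor\frac1{13}\log_2(1/\omega)\rfloor$ and $q:=2s+1$. Suppose that the method uses at most $t:=\lfloor1/\omega\rfloor$ products in at most $s$ rounds. Let $v_0,\dots,v_q$ be independent and uniform in $\{\pm\nu^{-1/2}\}^\nu$, where $\nu$ will tend to infinity. Define
\[
S_i:=G_i+\lambda_iv_iv_{i-1}^T,\qquad i=1,\dots,q,
\]
where the $G_i\in\R^{\nu\times\nu}$ have independent $N(0,1/\nu)$ entries and $\lambda_i=1$ for $i\ne s+1$. We compare two hypotheses on the middle link, namely
\[
\mathbb P_0:\ \lambda_{s+1}=0,\qquad\qquad\mathbb P_1:\ \lambda_{s+1}=\lambda:=(50\,qt\,5^{s-1})^{-1/2}.
\]
The state consists of $q+1$ blocks of size $\nu$, numbered from $0$ to $q$. The matrix $N_1$ maps block $i-1$ to block $i$ by $\frac14S_i$, and $N_2=0$. The first column of $B$ is $v_0$ in block $0$, the second column is zero, and $C^T$ is $v_q$ in block $q$. As $\nu\to\infty$, the probability that all $\norm{G_i}\le3$, and hence that $\sS\in\mathcal C$, tends to one.

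The only nonzero kernel entry of $\sS$ is $4^{-q}\kappa\,e^{-t_1-\dots-t_{q+1}}$ with $\kappa:=v_q^TS_q\cdots S_1v_0$. Since $q+1\le r$, we have $\sE_r=0$. In the expansion of $\kappa$, every term that contains some $G_i$ has second moment at most $1/\nu$. Therefore, $\norm\sS_{\sH_2}$ converges in probability to $0$ under $\mathbb P_0$ and to $2^{-5s-3}\lambda$ under $\mathbb P_1$. By the choice of $s$ and $t$,
\[
\Bigl(\frac{2\omega}{2^{-5s-3}\lambda}\Bigr)^2=2560\,q\,5120^s\,t\,\omega^2\le2560\,(2s+1)\Bigl(\frac58\Bigr)^s<1
\]
if $\omega_0$ is small. So the norm of the returned model identifies the hypothesis with probability at least $\frac23-o(1)$. The laws of the observations under $\mathbb P_0$ and $\mathbb P_1$ must then have total variation distance at least $\frac13-o(1)$. We show that this distance is at most $\frac1{10}$. For this, we may fix the internal randomness of the method.

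Let $\Pi_{i,j}$ be the orthogonal projector onto the span of the $i$-th blocks of all vectors submitted in rounds $1,\dots,j$. Its rank is at most $t$, and it is determined before the answers of round $j$ are given. These answers are functions of the projections of the $S_i$ onto
\[
\sL_{i,j}:=\{X\in\R^{\nu\times\nu}:(I-\Pi_{i,j})X(I-\Pi_{i-1,j})=0\},\qquad\sL_{i,0}:=\{0\}.
\]
We may thus assume that round $j$ reveals the projection of each $S_i$ onto $\sL_{i,j}\ominus\sL_{i,j-1}$. Given $v_0,\dots,v_q$ and the earlier rounds, these projections are independent isotropic Gaussians with variance $1/\nu$, and their means are the projections of $\lambda_iv_iv_{i-1}^T$. Note that
\begin{equation}\label{eq:overlap}
\norm{\operatorname{proj}_{\sL_{i,j}}(v_iv_{i-1}^T)}_F^2\le\norm{\Pi_{i,j}v_i}^2+\norm{\Pi_{i-1,j}v_{i-1}}^2.
\end{equation}

Define a reference law $\mathbb Q$ by the same process as $\mathbb P_0$, except that in round $j$ the means are set to zero for the links $j+1\le i\le q-j$. Under $\mathbb Q$, the projectors $\Pi_{i,j}$ are independent of $v_j,\dots,v_{q-j}$. Let
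\[
O_j:=\nu\sum_{i=j}^{q-j}\norm{\Pi_{i,j}v_i}^2,\qquad j=1,\dots,s.
\]
For a vector $\xi$ of independent signs, an independent standard Gaussian vector $g$, and a fixed orthogonal projector $\Pi$ of rank at most $t$, we have
\[
\E e^{\norm{\Pi\xi}^2/4}=\E e^{\langle\Pi g,\xi\rangle/\sqrt2}\le\E e^{\norm{\Pi g}^2/4}\le2^{t/2}.
\]
Hence, $\E_{\mathbb Q}e^{O_j/4}\le2^{qt/2}$.

Let $I_j$ be the relative entropy of $\mathbb P_0$ with respect to $\mathbb Q$, restricted to $v_0,\dots,v_q$ and the first $j$ rounds. Then $I_0=0$, and $O_j$ is a function of the variables that enter $I_{j-1}$. The variational formula for relative entropy \cite[Chapter 4]{BLM13} gives
\[
\E_{\mathbb P_0}O_j\le4I_{j-1}+2qt.
\]
The chain rule, the formula for the relative entropy of two Gaussians with equal covariance, and \eqref{eq:overlap} give
\[
I_j-I_{j-1}\le\frac\nu2\,\E_{\mathbb P_0}\sum_{i=j+1}^{q-j}\bigl(\norm{\Pi_{i,j}v_i}^2+\norm{\Pi_{i-1,j}v_{i-1}}^2\bigr)\le\E_{\mathbb P_0}O_j.
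\]
Together, these inequalities show that $4I_j+2qt\le5(4I_{j-1}+2qt)$. Thus, $\E_{\mathbb P_0}O_s\le2qt\,5^{s-1}$.

Finally, $\mathbb P_0$ and $\mathbb P_1$ differ only in the link $s+1$, whose two ends $v_s$ and $v_{s+1}$ are the vectors that occur in $O_s$. The subspaces revealed in different rounds are orthogonal. So the chain rule and \eqref{eq:overlap} bound the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_1$ after $s$ rounds by
\[
\frac{\lambda^2}2\,\E_{\mathbb P_0}O_s\le\frac1{50}.
\]
By Pinsker's inequality, the total variation distance is at most $\frac1{10}$. This is the desired contradiction.
\end{proof}

\begin{remark}
For $r=\lceil\log_2(1/\omega)\rceil$, Algorithm~\ref{alg:1} uses $O(\log^4(1/\omega))$ products on $\mathcal C$, whereas a deterministic method needs $c\,\omega^{-1/3}$. In the proof of (a), this is a fixed fraction of the state dimension. The bound applies to the iterations of \cite{BB12,FG15,FGP26a,FGP26b} with any initialization and restart rule that is deterministic and uses the $N_l$ only through products.
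\end{remark}

\section{Conclusion}

We showed that the large-scale work in $\sH_2$ optimal reduction of stable BQO systems can be done once, in three sweeps of standard Sylvester equations. With high probability, the resulting surrogate preserves the global optimum up to a factor $1+\varepsilon$ and a discretization error. For sectorial systems with contractive bilinear terms and fixed $\varepsilon$, the number of solves is linear in the reduced order and polylogarithmic in the tolerance. In the matrix-vector model of Section~\ref{sec:lower}, and under the conditions of Theorem~\ref{thm:lower}, the number of rounds is optimal up to a constant factor, the number of products is optimal up to logarithmic factors, and randomization cannot be avoided.

The constant $c_0$ in our proof is large, and we have not carried out numerical experiments. Theorem~\ref{thm:transfer} is valid for every width $R$, and it remains to be seen which widths suffice in practice. The best dependence of the cost on $K$ and $\varepsilon$ is also open.

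\end{document}
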